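# Linear Speedup of Local Adaptive Amended Optimizers without Smooth Losses: Half a Derivative Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLADA combines local AMSGrad steps with a global amended direction. Sun, Shen, Sun, Ding and Tao state an $O(1/\sqrt{SKT})$ rate for it under partial participation and smooth client objectives. We show that their bound omits a client-sampling error. We then replace the amended direction and obtain linear speedup with stateless clients, assuming smoothness only of the global objective. The rate is governed by one integral of the mean-square modulus of continuity of the gradient noise. For a Hölder modulus of exponent $\theta$, an $\epsilon$-stationary point takes $O(\epsilon^{-\max\{3,\,4-2\theta\}})$ rounds, with one extra logarithm at $\theta=1/2$. This critical case covers losses with kinks, such as absolute-value and shallow ReLU losses under a density condition, and improves their complexity from $\epsilon^{-4}$ to $\epsilon^{-3}\log(1/\epsilon)$. For zero-respecting algorithms and large populations, we prove matching lower bounds for every $\theta\ne1/2$, and show that a factor $\sqrt{\log(1/\epsilon)}$ is necessary at $\theta=1/2$.

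## 1 Introduction

Federated learning (FL) trains one model on data held by many clients [1]. In each of $T$ rounds, $S$ sampled clients take $K$ local steps and the server aggregates the results. FedLADA [2] uses AMSGrad [3] for the local steps and mixes each step with the previous global offset. Its main result [2, Theorem 3.5 and Corollary 3.6] bounds the average squared gradient norm with leading term $O(1/\sqrt{SKT})$. Heterogeneity does not appear in that term, although the clients keep no state.

This result leaves two problems. First, the bound fails as stated, because the offsets carry client-sampling noise that local steps do not average out. Second, it requires smooth client objectives. The experiments in [2] use ReLU networks, and its appendix adds tests with smooth activations for this reason.

Variance reduction can suppress sampling noise and lower the complexity from $\epsilon^{-4}$ to $\epsilon^{-3}$ [8], [9], [13]. Its analyses, however, need stochastic gradients that are Lipschitz in mean square. A loss with kinks violates this condition even when its expectation is smooth. A move of length $r$ crosses a kink with probability of order $r$, so the gradient changes by order $\sqrt r$ in mean square. We prove that this half derivative is enough.

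Our contributions are as follows.

- We give a two-client counterexample to the bound of [2] (Proposition 3.1).
- We propose FedLADA-T, which keeps the local update and aggregation of FedLADA and changes the amended direction. We prove its convergence for every modulus of continuity (Theorem 3.5). Heterogeneity leaves the $\epsilon^{-4}$ term whenever the client gradients are uniformly continuous in mean square.
- We find a transition at Hölder exponent $1/2$. From that exponent on, the squared gradient norm decays as $T^{-2/3}$, up to a logarithm at the endpoint (Corollaries 3.7 and 4.1).
- We prove lower bounds that are tight away from the transition and within a factor $\sqrt{\log(1/\epsilon)}$ at it (Theorem 5.1).

## 2 Related Work

**Federated Learning.** Under partial participation, the bounds for FedAvg contain the heterogeneity in their leading term [4], [5]. FedCM [6] mixes a global direction into local SGD. SCAFFOLD [4] and SCAFFOLD-M [7] remove the heterogeneity by storing a control variate on each client. MimeMVR [8] and CE-LSGD [9] reach order $\epsilon^{-3}$ with stateless clients and smooth sample losses. Table 1 compares the guarantees.

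*Table 1. Dominant terms in the number of rounds needed for $\mathbb E\|\nabla F\|^2\le\epsilon^2$, with $L=\Delta=1$. Here $\sigma_l^2$ is the local variance, $\sigma_g^2$ is the heterogeneity, and $B$ bounds the sample gradients.*

| Method | Must be smooth | Client state | Rounds |
|---|---|---|---|
| FedAvg [4] | client objectives | no | $\frac{\sigma_g^2+\sigma_l^2/K}{S\epsilon^4}$ |
| SCAFFOLD-M [7] | client objectives | yes | $\frac{\sigma_l^2}{SK\epsilon^4}+\frac{1+m^{2/3}/S}{\epsilon^2}$ |
| CE-LSGD [9] | sample losses | no | $\frac{\sigma_g+\sigma_l/\sqrt K}{S\epsilon^3}$ |
| Corollary 3.6 | global objective | no | $\frac1{S\epsilon^3}\int_\epsilon^\infty\frac{\omega(r)^2}{r^2}dr$ |
| Corollary 4.1 (kinks) | losses on average, see (7) | no | $\frac{B\log(B/\epsilon)}{S\epsilon^3}$ |

**Adaptive Optimization.** Averaging the local AMSGrad second moments was proposed in [10]. The method of [11] corrects gradients with client trackers before they enter the moments. See [12] for a recent comparison of adaptive federated guarantees.

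**Variance Reduction and Nonsmooth Losses.** Our estimator builds on the nested reference points of SNVRG [14] and the tree estimator of [15]. A split into three regimes is familiar from multilevel Monte Carlo [16]. In our scheme all levels share each cohort, and Lemma A.2 shows that the resulting correlations cost only a constant.

For general Lipschitz losses, Goldstein stationarity costs $O(\delta^{-1}\epsilon^{-3})$ gradients [20], with a distributed version in [21]. For an $L$-smooth global objective, the choice $\delta=\epsilon/L$ again gives $\epsilon^{-4}$. Our lower bound uses the chain of [17], the random masking of [18], and the even–odd splitting of [19].

Constant and Lipschitz moduli are boundary cases of our analysis. The contribution is the range between them, for which we know of no earlier sharp rate.

## 3 Methodology

### 3.1 Preliminary and Notations

**Problem setup.** We minimize $F(x)=\mathbb E_iF_i(x)$ over $\mathbb R^d$. The population may be finite, with $m$ equally weighted clients, in which case a cohort $\mathcal S^t$ is a uniform subset of size $S$. It may also be an arbitrary distribution, in which case a cohort consists of $S$ independent draws. Cohorts are independent across rounds.

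Each active client draws $K$ fresh independent mini-batches $\xi_{i,\tau}^t$. During the round it may evaluate their stochastic gradients $g_i(x,\xi_{i,\tau}^t)$ at several points. We write $\nabla F_i(x)=\mathbb E_\xi g_i(x,\xi)$. For nonsmooth $F_i$ this denotes a measurable choice of generalized gradient.

**Notations.** The norm $\|\cdot\|$ is Euclidean. Products $\odot$, quotients, square roots and maxima of vectors act coordinatewise. The symbol $\mathbb E_t$ denotes expectation given everything before round $t$.

### 3.2 Federated Adaptive Optimizer

FedLADA starts from $v^0=\epsilon_v^2\mathbf 1$. In round $t$, an active client sets $x_{i,0}=x^t$, $\mathbf m_{i,0}=0$ and $v_{i,0}=\hat v_{i,0}=v^t$. For $\tau=1,\dots,K$ it computes $g_{i,\tau}=g_i(x_{i,\tau-1},\xi^t_{i,\tau})$ and

$$
\begin{aligned}
\mathbf m_{i,\tau}&=\beta_1\mathbf m_{i,\tau-1}+(1-\beta_1)g_{i,\tau},\\
v_{i,\tau}&=\beta_2v_{i,\tau-1}+(1-\beta_2)g_{i,\tau}\odot g_{i,\tau},\qquad \hat v_{i,\tau}=\max(\hat v_{i,\tau-1},v_{i,\tau}),\\
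x_{i,\tau}&=x_{i,\tau-1}-\eta_l\Big(\alpha\,\mathbf m_{i,\tau}/\sqrt{\hat v_{i,\tau}}+(1-\alpha)g_a^t\Big).
\end{aligned}\tag{1}
$$

The server then sets

$$
x^{t+1}=x^t-\frac{\eta_g}{S}\sum_{i\in\mathcal S^t}(x^t-x_{i,K}),\qquad v^{t+1}=\frac1S\sum_{i\in\mathcal S^t}\hat v_{i,K}.\tag{2}
$$

The amended direction in [2] is $g_a^t=(x^{t-1}-x^t)/(\eta_g\eta_lK)$, with $x^{-1}=x^0$. Its theorem concerns the points $z^t=(x^t-(1-\alpha)x^{t-1})/\alpha$.

**Proposition 3.1.** *Let $m=2$, $S=1$ and $F_\pm(x)=-\cos x\pm x$, with exact gradients. Fix $\epsilon_v=2$, $\alpha\in(0,1]$, $\beta_1,\beta_2\in[0,1)$, $K$ and $\eta_g$. There is $c>0$ such that, for all small enough $\eta_l$, FedLADA satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E|F'(z^t)|^2\ge c\,\eta_l .
$$

This problem satisfies all four assumptions of [2] with $\sigma_l=0$. With its constants fixed, the bound of [2, Theorem 3.5] tends to $O(\eta_l^2)$ as $T\to\infty$. That bound therefore fails for small $\eta_l$.

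### 3.3 FedLADA-T Algorithm

We write the gradient at a recent iterate as a telescoping sum over older and older iterates. Older differences span longer distances and are noisier, but more cohorts have been available to measure them.

Fix integers $n\ge1$ and $J\ge0$, and let $n_\ell=2^\ell n$ for $0\le\ell\le J$. Put $x^t=x^0$ for $t<0$, and define

$$
a_\ell(t)=n_\ell\big(\lfloor t/n_\ell\rfloor-1\big),\qquad \mathcal B_\ell(t)=\{a_\ell(t),\dots,a_\ell(t)+n_\ell-1\}.
$$

Thus $\mathcal B_\ell(t)$ is the last block of length $n_\ell$ completed before round $t$. Let

$$
\bar g^s(x)=\frac1{SK}\sum_{i\in\mathcal S^s}\sum_{\tau=1}^Kg_i(x,\xi^s_{i,\tau}).
$$

The cohort of round $s$ measures

$$
D_\ell^s=\bar g^s\big(x^{a_\ell(s+n_\ell)}\big)-\bar g^s\big(x^{a_{\ell+1}(s+n_\ell)}\big)\quad(\ell<J),\qquad D_J^s=\bar g^s\big(x^{a_J(s+n_J)}\big).\tag{3}
$$

Every time index in (3) is at most $s$. With $\Pi$ the projection onto $[-G_g,G_g]^d$, where $G_g$ is the bound in Assumption 3.3, set

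$$
M^t=\Pi\bigg(\sum_{\ell=0}^J\frac1{n_\ell}\sum_{s\in\mathcal B_\ell(t)}D_\ell^s\bigg),\qquad g_a^t=M^t/\sqrt{v^t}.\tag{4}
$$

**Algorithm 1: FedLADA-T (telescoped amendment)**

1. In the warm-up rounds $s=-n_J,\dots,-1$, sample a cohort and collect (3).
2. For $t=0,\dots,T-1$:
   - The server forms $g_a^t$ by (4) and samples $\mathcal S^t$.
   - It sends $x^t$, $v^t$, $g_a^t$ and the reference points in (3).
   - Each active client runs (1) and returns its offset, $\hat v_{i,K}$ and its share of (3).
   - The server applies (2) and updates the block sums.
3. Output an iterate chosen uniformly from $x^0,\dots,x^{T-1}$.

Clients keep no state, and the server needs only sums over the cohort. Server memory and each message consist of $O(J+1)$ vectors.

### 3.4 Convergence Analysis

**Assumption 3.2** (Global Smoothness). *$F$ is $L$-smooth and $F(x^0)-\inf F\le\Delta$.*

**Assumption 3.3** (Bounded Stochastic Gradient). *For all $x$, $\mathbb E_i\nabla F_i(x)=\nabla F(x)$ and $\|g_i(x,\xi)\|_\infty\le G_g$.*

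A *modulus* is a bounded nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(r)/r$ is nonincreasing. We set $\omega(0)=0$ and allow $\omega(0+)>0$.

**Assumption 3.4** (Moduli of the Noise). *Let $e_i=\nabla F_i-\nabla F$ and $\nu_i(\cdot,\xi)=g_i(\cdot,\xi)-\nabla F_i$. There are moduli $\omega_g,\omega_l$ such that, for all $x,y$,*

$$
\begin{aligned}
\mathbb E_i\|e_i(x)-e_i(y)\|^2&\le\omega_g(\|x-y\|)^2,&\mathbb E_i\|e_i(x)\|^2&\le\omega_g(\infty)^2,\\
\mathbb E_{i,\xi}\|\nu_i(x,\xi)-\nu_i(y,\xi)\|^2&\le\omega_l(\|x-y\|)^2,&\mathbb E_{i,\xi}\|\nu_i(x,\xi)\|^2&\le\omega_l(\infty)^2.
\end{aligned}
$$

Bounded variances alone give Assumption 3.4 with constant moduli. The assumptions of [2] imply ours with $\omega_g(r)=\min\{Lr,2\sigma_g\}$ and $\omega_l\equiv2\sigma_l$.

Define the modulus $\omega$ by $\omega^2=\omega_g^2+\omega_l^2/K$. The *effective variance* at scale $\delta$ is

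$$
V(\delta)=\delta\int_\delta^\infty\frac{\omega(r)^2}{r^2}\,dr=\int_1^\infty\frac{\omega(\delta s)^2}{s^2}\,ds .
$$

It is nondecreasing and tends to $\omega(0+)^2$ as $\delta\to0$. We also set

$$
G=\sqrt d\,G_g,\qquad\chi=\max\{1,G_g/\epsilon_v\},\qquad\gamma=\eta_g\eta_lK/\epsilon_v,
$$

$$
\bar\omega(r)=\sup_x\,\mathbb E_i\sup_{\|y-x\|\le r}\|\nabla F_i(y)-\nabla F_i(x)\|\le2G .
$$

**Theorem 3.5.** *Let Assumptions 3.2–3.4 hold. Let $\beta_1,\beta_2\in[0,1)$, $\alpha\in[0,1/2]$, $\eta_g\ge1$ and $\epsilon_0>0$. Suppose that*

$$
n\ge\frac{V(\epsilon_0/L)}{S\epsilon_0^2},\qquad n_J\ge\frac{\omega(\infty)^2}{S\epsilon_0^2},\qquad\gamma\le\frac1{250\chi Ln},\qquad T\ge n .
$$

*Then Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|^2\le\frac{8\chi\Delta}{\gamma T}+648\chi^2\epsilon_0^2+37\chi^2Z,\qquad Z=\alpha^2\Big(\frac{G^2}n+\bar\omega(\gamma G)^2\Big).
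$$

**Corollary 3.6.** *For $\epsilon^2\le L\Delta$, the parameters can be chosen so that this average is at most $\epsilon^2$ and the total number of rounds, including warm-up, is*

$$
O\bigg(\chi^4\bigg[\frac{L\Delta}{\epsilon^2}+\frac{\Delta}{S\epsilon^3}\int_{\epsilon/L}^\infty\frac{\omega_g(r)^2+\omega_l(r)^2/K}{r^2}\,dr+\frac{\omega(\infty)^2}{S\epsilon^2}\bigg]\bigg).\tag{5}
$$

*The hidden constant is absolute, and $J=O(\log(2+\chi\,\omega(\infty)/\epsilon))$.*

From here on we treat $\chi$ as a constant, as the rate in [2] does with $G_g$ and $\epsilon_v$. The choice $\epsilon_v\ge G_g$ gives $\chi=1$.

**Corollary 3.7** (Hölder Noise). *Let $\omega_g(r)=\sigma_g\min\{1,r/R\}^\theta$ and $\omega_l(r)=\sigma_l\min\{1,r/R\}^\theta$, with $\theta\in[0,1]$. For $\epsilon\le LR/2$, the integral term in (5) equals, up to constants depending on $\theta$,*

$$
\frac{\Delta(\sigma_g^2+\sigma_l^2/K)}{SR\,\epsilon^3}\times
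\begin{cases}
(LR/\epsilon)^{1-2\theta},&\theta<1/2,\\
\log(LR/\epsilon),&\theta=1/2,\\
1,&\theta>1/2.
\end{cases}\tag{6}
$$

**Remark 3.8** (Linear speedup). The integral term in (5) is $L\Delta V(\epsilon/L)/(S\epsilon^4)$. If $\omega_g(0+)=0$, the number of rounds is therefore

$$
O\Big(\frac{L\Delta\,\omega_l(0+)^2}{SK\epsilon^4}\Big)+o(\epsilon^{-4}),
$$

uniformly in $m$. This is the leading term sought in [2], with client smoothness weakened to uniform mean-square continuity. Under the assumptions of [2], $V(\epsilon/L)\le4\sigma_g\epsilon+4\sigma_l^2/K$, which gives the rate $O\big((SKT)^{-1/2}+(ST)^{-2/3}+T^{-1}\big)$.

**Remark 3.9** (Amended weight). Corollary 3.6 needs $Z\le\epsilon_0^2$, and $\alpha\le\epsilon_0/(3G)$ always suffices. Under the assumptions of [2] we have $\bar\omega(r)\le Lr$, so $Z\le2\alpha^2G^2/n$. Then any $\alpha\le\min\{1/2,\sigma_l/(G\sqrt{SK})\}$ works at every accuracy.

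**Remark 3.10** (Local computation). A client evaluates $O(K(J+1))$ gradients per round. When $\omega_l$ is constant, level $\ell$ may use only $\lceil2^{-\ell/2}K\rceil$ of the mini-batches. This multiplies the $\omega_l$ part of level $\ell$ in (11) by at most $2^{\ell/2}$, and the series still converges. So (5) then holds with $O(K+J)$ evaluations per client and round.

## 4 Examples: Losses with Kinks

**Corollary 4.1.** *Suppose that the stochastic gradients are unbiased, $\|g_i(x,\xi)\|\le B$, and*

$$
\mathbb E_{i,\xi}\sup_{\|y-x\|\le r}\|g_i(y,\xi)-g_i(x,\xi)\|\le Lr\qquad\text{for all }x\text{ and }r.\tag{7}
$$

*If $F(x^0)-\inf F\le\Delta$ and $\epsilon\le\min\{B,\sqrt{L\Delta}\}$, then Algorithm 1 reaches $\mathbb E\|\nabla F\|^2\le\epsilon^2$ in*

$$
O\Big(\frac{L\Delta B\log(2B/\epsilon)}{S\epsilon^3}+\frac{L\Delta+B^2/S}{\epsilon^2}\Big)
$$

*rounds. If the $F_i$ are also $L$-smooth with heterogeneity at most $\sigma_g^2$, the first term can be replaced by*

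$$
\frac{L\Delta}{S\epsilon^3}\Big(\sigma_g+\frac{B\log(2B/\epsilon)}K\Big).
$$

Condition (7) bounds a first moment, so it tolerates jumps in the gradient. In the following two examples the loss is Lipschitz and is almost surely differentiable at each fixed $x$. We assume it is integrable. Unbiasedness then follows from dominated convergence.

**Absolute loss.** Consider $|N(x,u)-w|$, where the model $N(\cdot,u)$ is $1$-Lipschitz and $1$-smooth. Suppose the label $w$ has density at most $\rho$ given the input $u$. Within distance $r$ of $x$, the gradient changes by at most $r+2\cdot\mathbf 1\{|N(x,u)-w|\le r\}$. Hence (7) holds with $B=1$ and $L=1+4\rho$.

**ReLU layer.** Consider $\varphi(N-w)$, where

$$
N=\sum_kc_k\max\{0,\langle x_k,u\rangle+b_k\},\qquad\|u\|\le1,\qquad\sum_k|c_k|\le1,
$$

and $\varphi\ge0$ satisfies $|\varphi'|,|\varphi''|\le1$. The weights $x_k$ are trained. Suppose each offset $b_k$ is random, with density at most $\rho$ given $u$. Within distance $r$, the gradient changes by at most

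$$
r+\sum_k|c_k|\,\mathbf 1\{|\langle x_k,u\rangle+b_k|\le r\}.
$$

Hence (7) holds with $B=1$ and $L=1+2\rho$.

The density condition is needed only after averaging over clients. In an infinite population each client may hold a finite dataset and have a nonsmooth objective.

Mean-square Lipschitz continuity fails already for the loss $|x-w|$ with $w$ uniform on $[0,1]$. There $\mathbb E|g(x)-g(y)|^2=4|x-y|$ for $x,y\in[0,1]$. The $\epsilon^{-3}$ guarantees of [8], [9], [13], [14] therefore do not cover this class.

## 5 Discussion: Upper vs. Lower Bounds

We consider randomized algorithms that start at $x^0=0$ and sample as in Section 3.1. An active client may query its $K$ mini-batches adaptively at any number of points during the round, but not in later rounds. Communication takes place between rounds. Message sizes and memory are unrestricted.

Such an algorithm is *zero-respecting* if every query, and the output, is supported on coordinates that are nonzero in some gradient already available to the party concerned [9], [17]. Algorithm 1 belongs to this class.

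Let $T_*$ be the least number of rounds in which an algorithm of this class guarantees $\mathbb E\|\nabla F\|^2\le\epsilon^2$. The guarantee must hold on all $m$-client problems satisfying Assumptions 3.2–3.4, for any dimension and any finite $G_g$, both of which the algorithm may know.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Suppose $\omega_g(C\epsilon/L)\ge C\epsilon$ and $m\ge\omega_g(\infty)^2/\epsilon^2$. For every $r$ with $C\epsilon/L\le r\le\Delta/(C\epsilon)$,*

$$
T_*\ge c\Big(\frac{L\Delta}{\epsilon^2}+\frac{\Delta}{S\epsilon^3}\cdot\frac{\omega(r)^2}{r}\Big).
$$

*(b) Take the moduli of Corollary 3.7 with $\theta=1/2$, and fix $L,\Delta,R,\sigma_g,\sigma_l,S,K$. For all small enough $\epsilon$, and all $m$ large enough in terms of $\epsilon$,*

$$
T_*\ge c\,\frac{\Delta(\sigma_g^2+\sigma_l^2/K)}{SR\,\epsilon^3}\sqrt{\log(LR/\epsilon)} .
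$$

To compare the bounds, assume the conditions of (a), and let the moduli be constant beyond some $R\in[C\epsilon/L,\Delta/(C\epsilon)]$. The last term of (5) is then dominated by the lower bound at $r=R$.

- For Hölder moduli with $\theta\ne1/2$, the bounds match up to constants. Take $r=C\epsilon/L$ when $\theta<1/2$, and $r=R$ when $\theta>1/2$.
- For general moduli they match within a factor $O(\log(LR/\epsilon))$. Indeed, the integral in (5) is at most this factor times the maximum of $\omega(r)^2/r$ over $[C\epsilon/L,R]$.
- If $\omega_g(0+)>0$, part (a) gives $\Omega(L\Delta\,\omega_g(0+)^2/(S\epsilon^4))$ for every $K$. The continuity condition in Remark 3.8 is thus necessary for a guarantee uniform in $m$.

## 6 Conclusions

A telescoped amended direction gives the FedLADA update linear speedup under partial participation, without client state or smooth client objectives. Half a derivative of mean-square regularity yields the $\epsilon^{-3}$ complexity up to a logarithm, and no smaller Hölder exponent does.

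The results have limits. A gap of $\sqrt{\log(1/\epsilon)}$ remains at the critical exponent. The lower bounds concern zero-respecting algorithms and large populations. Messages are logarithmically longer than in FedLADA. Finally, the gain comes from the amended direction: the analysis accommodates the local gradient term and the adaptive scaling, but proves no benefit from them.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

**Lemma A.1.** *For $s\ge0$ and $r,\delta>0$,*

$$
\omega(s)^2\le\omega(r)^2(1+s^2/r^2),\qquad\sum_{\ell\ge0}2^{-\ell}\omega(2^\ell\delta)^2\le2V(\delta).
$$

*Proof.* If $s\le r$, then $\omega(s)\le\omega(r)$. Otherwise $\omega(s)\le s\,\omega(r)/r$. For the second claim, the integral of $\omega(r)^2/r^2$ over $[2^\ell\delta,2^{\ell+1}\delta]$ is at least $\omega(2^\ell\delta)^2/(2^{\ell+1}\delta)$. Sum over $\ell$. ∎

**Lemma A.2.** *For every $t\ge0$,*

$$
\mathbb E\|M^t-\nabla F(x^{a_0(t)})\|^2\le\frac6S\bigg[\sum_{\ell<J}\frac{\mathbb E\,\omega\big(\|x^{a_\ell(t)}-x^{a_{\ell+1}(t)}\|\big)^2}{n_\ell}+\frac{\omega(\infty)^2}{n_J}\bigg].
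$$

*Proof.* Both $a_\ell(t)$ and $a_{\ell+1}(t)$ depend only on $\lfloor t/n_\ell\rfloor$. For $s\in\mathcal B_\ell(t)$ this integer equals $\lfloor(s+n_\ell)/n_\ell\rfloor$. So every such $D_\ell^s$ uses the points $x^{a_\ell(t)}$ and $x^{a_{\ell+1}(t)}$, which are determined before round $s$. Hence

$$
\mathbb E_sD_\ell^s=\nabla F(x^{a_\ell(t)})-\nabla F(x^{a_{\ell+1}(t)})\quad(\ell<J),\qquad\mathbb E_sD_J^s=\nabla F(x^{a_J(t)}).
$$

These means telescope to $\nabla F(x^{a_0(t)})$. That vector lies in $[-G_g,G_g]^d$, so $\Pi$ does not increase the error. It suffices to bound $\sum_\ell A_\ell$, where

$$
A_\ell=\frac1{n_\ell}\sum_{s\in\mathcal B_\ell(t)}\zeta_\ell^s,\qquad\zeta_\ell^s=D_\ell^s-\mathbb E_sD_\ell^s .
$$

For two fixed points at distance $r$, cohort sampling contributes variance at most $\omega_g(r)^2/S$. Given the cohort, the mini-batch errors are independent and centered, and they contribute at most $\omega_l(r)^2/(SK)$ in expectation. Therefore $\mathbb E\|\zeta_\ell^s\|^2\le\kappa_\ell^2$, where

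$$
\kappa_\ell^2=\frac1S\,\mathbb E\,\omega\big(\|x^{a_\ell(t)}-x^{a_{\ell+1}(t)}\|\big)^2\quad(\ell<J),\qquad\kappa_J^2=\frac{\omega(\infty)^2}S .
$$

Terms from different rounds are orthogonal, since they are martingale differences. The blocks of levels $\ell$ and $k$ share at most $\min\{n_\ell,n_k\}$ rounds. By Cauchy–Schwarz,

$$
\mathbb E\langle A_\ell,A_k\rangle\le\frac{\kappa_\ell\kappa_k}{\max\{n_\ell,n_k\}}\le\frac{2^{-|\ell-k|/2}}2\Big(\frac{\kappa_\ell^2}{n_\ell}+\frac{\kappa_k^2}{n_k}\Big).
$$

Sum over $\ell$ and $k$, and use $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. ∎

### A.2 Proof of Theorem 3.5

Let $P_t=\operatorname{diag}(\epsilon_v/\sqrt{v^t})$. By (1) and (2), $v^t$ is nondecreasing, and all coordinates of $v^t$ and $\hat v_{i,\tau}$ lie in $[\epsilon_v^2,\chi^2\epsilon_v^2]$. Thus $\chi^{-1}I\preceq P_{t+1}\preceq P_t\preceq I$. The global step is

$$
x^{t+1}-x^t=-\gamma\big[(1-\alpha)P_tM^t+\alpha U^t\big],\qquad U^t=\frac{\epsilon_v}{SK}\sum_{i,\tau}\frac{\mathbf m_{i,\tau}}{\sqrt{\hat v_{i,\tau}}},\qquad\|U^t\|\le G .
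$$

Put $q^t=(1-\alpha)P_tM^t+\alpha\mathbb E_tU^t$ for $t\ge0$, and $q^t=0$ for $t<0$. Then $x^{t+1}-x^t+\gamma q^t$ is a martingale difference with conditional second moment at most $\gamma^2\alpha^2G^2$.

Let $w=\frac1K\sum_{\tau=1}^K(1-\beta_1^\tau)\in(0,1]$, and write $\operatorname{avg}$ for $\frac1T\sum_{t=0}^{T-1}\mathbb E$. Define

$$
\begin{aligned}
X&=\operatorname{avg}\|\nabla F(x^t)\|^2,& R_1&=\alpha^2\operatorname{avg}\|\mathbb E_tU^t-wP_t\nabla F(x^t)\|^2,\\
R_2&=\operatorname{avg}\|M^t-\nabla F(x^t)\|^2,& R_3&=\operatorname{avg}\|q^t\|^2+Z .
\end{aligned}
$$

Set $c_0=L\gamma n\le1/(250\chi)$ and $\lambda=1-\alpha+\alpha w\in[1/2,1]$. By the definition of $q^t$,

$$
\operatorname{avg}\|q^t-\lambda P_t\nabla F(x^t)\|^2\le2R_1+2R_2.\tag{8}
$$

Since $\lambda P_t\succeq I/(2\chi)$, Young's inequality gives

$$
\langle\nabla F(x^t),q^t\rangle\ge\frac{\|\nabla F(x^t)\|^2}{4\chi}-\chi\|q^t-\lambda P_t\nabla F(x^t)\|^2 .
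$$

Smoothness of $F$ gives

$$
\mathbb E_tF(x^{t+1})\le F(x^t)-\gamma\langle\nabla F(x^t),q^t\rangle+\frac{L\gamma^2}2\big(\|q^t\|^2+\alpha^2G^2\big).
$$

Sum over $t$, and use $L\gamma\le c_0$ and $L\gamma\alpha^2G^2\le c_0Z$. We obtain

$$
X\le\frac{4\chi\Delta}{\gamma T}+8\chi^2(R_1+R_2)+2\chi c_0R_3.\tag{9}
$$

#### A.2.1 Bounding $R_1$

Write $U^t=P_t\frac1{SK}\sum_{i,\tau}\mathbf m_{i,\tau}+b^t$. Unrolling the momentum gives

$$
\frac1K\sum_\tau\mathbf m_{i,\tau}=\sum_\tau\frac{1-\beta_1^{K-\tau+1}}K\,g_{i,\tau}.
$$

The weights are nonnegative and sum to $w$. Given the cohort and the earlier mini-batches, $g_{i,\tau}$ has mean $\nabla F_i(x_{i,\tau-1})$. Each local step has length at most $\eta_lG/\epsilon_v$, so $\|x_{i,\tau-1}-x^t\|\le\gamma G$. Cohort averages are unbiased for population averages. Hence

$$
\Big\|\mathbb E_t\frac1{SK}\sum_{i,\tau}\mathbf m_{i,\tau}-w\nabla F(x^t)\Big\|\le\bar\omega(\gamma G).
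$$

For each coordinate $j$, monotonicity of $\hat v_{i,\tau}$ and convexity of $v\mapsto v^{-1/2}$ give

$$
|b_j^t|\le G_g\Big((P_t)_{jj}-\frac1S\sum_{i\in\mathcal S^t}\frac{\epsilon_v}{\sqrt{(\hat v_{i,K})_j}}\Big)\le G_g\big((P_t)_{jj}-(P_{t+1})_{jj}\big).
$$

Thus $\sum_t|b_j^t|\le G_g$, and $\sum_t\|b^t\|^2\le G^2$ on every sample path. Since $T\ge n$,

$$
R_1\le2\alpha^2\big(\bar\omega(\gamma G)^2+G^2/T\big)\le2Z .
$$

#### A.2.2 Bounding $R_2$

Let $h\ge n$ be an integer, and let $t-h\le a'(t)\le a(t)\le t$ be deterministic indices. Splitting each step into its conditional mean and a martingale difference gives

$$
\mathbb E\|x^{a(t)}-x^{a'(t)}\|^2\le2\gamma^2h\sum_{s=t-h}^{t-1}\mathbb E\|q^s\|^2+2\gamma^2h\alpha^2G^2 .
$$

Each $s$ occurs for at most $h$ values of $t$, and $\alpha^2G^2/h\le Z$. Hence

$$
\operatorname{avg}\|x^{a(t)}-x^{a'(t)}\|^2\le2\gamma^2h^2R_3.\tag{10}
$$

We have $t-4n_\ell\le a_{\ell+1}(t)\le a_\ell(t)\le t$. Put $\delta=\epsilon_0/L$. Apply Lemma A.1 with $r=2^\ell\delta$, and then (10) with $h=4n_\ell$:

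$$
\operatorname{avg}\,\omega\big(\|x^{a_\ell(t)}-x^{a_{\ell+1}(t)}\|\big)^2\le\omega(2^\ell\delta)^2\Big(1+\frac{32c_0^2R_3}{\epsilon_0^2}\Big).
$$

Lemma A.1 and the conditions on $n$ and $n_J$ give

$$
\sum_{\ell<J}\frac{\omega(2^\ell\delta)^2}{Sn_\ell}\le\frac{2V(\delta)}{Sn}\le2\epsilon_0^2,\qquad\frac{\omega(\infty)^2}{Sn_J}\le\epsilon_0^2.\tag{11}
$$

Lemma A.2 now yields

$$
\operatorname{avg}\|M^t-\nabla F(x^{a_0(t)})\|^2\le18\epsilon_0^2+384c_0^2R_3 .
$$

Smoothness and (10) with $h=2n$ give $\operatorname{avg}\|\nabla F(x^{a_0(t)})-\nabla F(x^t)\|^2\le8c_0^2R_3$. Therefore

$$
R_2\le36\epsilon_0^2+784c_0^2R_3 .
$$

#### A.2.3 Bounding $R_3$

By (8) and the two preceding bounds,

$$
R_3\le2X+4R_1+4R_2+Z\le2X+9Z+144\epsilon_0^2+3136c_0^2R_3 .
$$

Since $3136c_0^2\le1/2$, we get $R_3\le4X+18Z+288\epsilon_0^2$.

Insert the bounds on $R_1$ and $R_2$ into (9). The coefficient of $R_3$ becomes $6272\chi^2c_0^2+2\chi c_0\le1/8$. Thus

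$$
X\le\frac{4\chi\Delta}{\gamma T}+16\chi^2Z+288\chi^2\epsilon_0^2+\frac X2+\frac94Z+36\epsilon_0^2 .
$$

As $X\le G^2$ is finite, rearranging proves the theorem. ∎

### A.3 Proofs of the Corollaries

*Corollary 3.6.* Put $\epsilon_0=\epsilon/(52\chi)$. Take the smallest admissible $n$, and then the smallest admissible $J$. Set $\gamma=1/(250\chi Ln)$ and $T=n\lceil L\Delta/\epsilon_0^2\rceil$, and choose $\alpha$ so that $Z\le\epsilon_0^2$. Theorem 3.5 bounds the average by $(2000+648+37)\chi^2\epsilon_0^2\le\epsilon^2$. Since $V$ is nondecreasing,

$$
n\le1+\frac{V(\epsilon/L)}{S\epsilon_0^2},\qquad n_J\le n+\frac{2\omega(\infty)^2}{S\epsilon_0^2}.
$$

These inequalities bound $T+n_J$ by (5) and give the bound on $J$. ∎

*Corollary 3.7.* The integral in (5) equals

$$
\frac{\sigma_g^2+\sigma_l^2/K}{R}\Big(1+\int_{\epsilon/(LR)}^1s^{2\theta-2}\,ds\Big).
$$

Evaluating it in the three cases gives (6). ∎

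*Corollary 4.1.* By (7) and Jensen's inequality, $F$ is $L$-smooth. A gradient difference has norm at most $2B$, so

$$
\mathbb E_{i,\xi}\|g_i(x,\xi)-g_i(y,\xi)\|^2\le\min\{2BL\|x-y\|,\,4B^2\}.
$$

The between-client and within-client variances are each at most this second moment. Hence Assumption 3.4 holds with $\omega_g(r)^2=\omega_l(r)^2=\min\{2BLr,4B^2\}$. For this modulus,

$$
\int_{\epsilon/L}^\infty\frac{\omega_l(r)^2}{r^2}\,dr=2BL\big(1+\log(2B/\epsilon)\big).
$$

For smooth clients we may instead use $\omega_g(r)=\min\{Lr,2\sigma_g,2B\}$, whose integral is at most $4L\sigma_g$. Apply (5). ∎

### A.4 Proof of Theorem 5.1

#### A.4.1 A masked chain

Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}du$. For $x\in\mathbb R^N$, with the convention $x_0=1$, set

$$
f(x)=\sum_{j=1}^N\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big].
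$$

We use three facts from [17], with the constants of [18, Lemma 2]:

- $f(0)-\inf f\le12N$.
- $f$ is $152$-smooth, and $\|\nabla f\|_\infty\le23$.
- $\|\nabla f(x)\|>1$ whenever $x_N=0$.

Put $A(s)=\sqrt e\,(\Psi(s)+\Psi(-s))$. Fix a smooth compactly supported function $\phi$ with $\phi(0)=1$ and $\phi(s)=0$ for $s\ge1/16$. Define

$$
h_j(x)=-A(x_{j-1})\,x_j\,\phi\Big(\sum_{k\ge j}x_k^2\Big).
$$

The support of $h_j$ lies in $\{|x_{j-1}|\ge1/2,\ \sum_{k\ge j}x_k^2\le1/16\}$, and these sets are pairwise disjoint. The functions $A,A',A''$ are bounded. So $\|\nabla h_j\|$ and $\|\nabla^2h_j\|_{\rm op}$ are bounded by absolute constants.

For a random $z\in\{0,1\}^N$ with $\Pr(z_j=1)=p$ for each $j$, let

$$
f(x,z)=f(x)+\sum_{j=1}^N(z_j/p-1)h_j(x).
$$

Then $\mathbb Ef(x,z)=f(x)$. We claim that, if $x_k=0$ for all $k\ge j$, then

$$
\partial_jf(x,z)=-(z_j/p)A(x_{j-1}),\qquad\partial_kf(x,z)=0\quad(k>j).\tag{12}
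$$

At such a point, $\partial_jf=\partial_jh_j=-A(x_{j-1})$, and $\partial_kf=\partial_kh_j=0$ for $k>j$. For $l>j$, the function $h_l$ vanishes near $x$. For $l<j$, it depends on each $x_k$ with $k\ge j$ only through $x_k^2$. This proves (12).

For $a,r>0$, set $F(x,z)=ar\,f(x/r,z)$ and $F(x)=ar\,f(x/r)$. Then $F$ is $(152a/r)$-smooth and has gap at most $12arN$. Its gradient norm exceeds $a$ whenever $x_N=0$, and all gradients $\nabla F(x,z)$ are bounded.

Let $E(x,z)=\nabla F(x,z)-\nabla F(x)$. At most two masks contribute at any two points, and $\mathbb E(z_j/p-1)^2\le1/p$. Hence, for an absolute constant $C_1\ge1$,

$$
\mathbb E\|E(x,z)\|^2\le\frac{C_1^2a^2}p,\qquad\mathbb E\|E(x,z)-E(y,z)\|^2\le\frac{C_1^2a^2}p\min\Big\{1,\frac{\|x-y\|^2}{r^2}\Big\}.\tag{13}
$$

#### A.4.2 Progress per round

The *progress* is the largest index of a nonzero gradient coordinate seen so far. We use $z$ in two ways.

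*Client version.* Let $p=k/m\le1/2$ with $k$ an integer. Give $k$ clients the indicator vector of the even indices, $k$ clients that of the odd indices, and the others the zero vector. Set $F_i=F(\cdot,z^{(i)})$, with exact gradients.

Suppose a round starts at progress $j-1$. By (12), only a client with $z_j=1$ can expose coordinate $j$, and that client has $z_{j+1}=0$. So the progress increases by at most one. Its conditional expected increase is at most $\mu=\min\{1,Sp\}$.

*Sample version.* Let all $F_i=F$, and let each mini-batch be a vector $z$ with independent Bernoulli($p$) entries. Assume $SKp\le1/2$.

By (12), an increase of $k$ in one round requires that each of the next $k$ indices have $z_j=1$ in one of the $SK$ mini-batches. This has probability at most $(SKp)^k$. The conditional expected increase is therefore at most $\mu=2SKp$.

In either version, Markov's inequality shows that the progress after $T\le N/(2\mu)$ rounds is below $N$ with probability at least $1/2$. The output $\hat x$ thus satisfies

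$$
T\le\frac N{2\mu}\quad\Longrightarrow\quad\mathbb E\|\nabla F(\hat x)\|^2\ge\frac{a^2}2.\tag{14}
$$

#### A.4.3 Part (a)

Take $C\ge\max\{304,4C_1\}$, $a=2\epsilon$ and $N=\lfloor\Delta/(24\epsilon r)\rfloor\ge\Delta/(48\epsilon r)$. Then Assumption 3.2 holds. Every modulus satisfies $\omega(s)\ge\omega(r)\min\{1,s/r\}$. So (13) gives Assumption 3.4 whenever $C_1^2a^2/p$ is at most the square of the relevant modulus at $r$.

For the client version, let $p_0=C_1^2a^2/\omega_g(r)^2$. The hypotheses give $1/m\le p_0\le1/4$. Choose $p=\lceil mp_0\rceil/m\in[p_0,2p_0]$. By (14),

$$
T_*\ge c\,\frac\Delta{\epsilon r}\max\Big\{1,\frac{\omega_g(r)^2}{S\epsilon^2}\Big\}.\tag{15}
$$

At $r=C\epsilon/L$ this also gives $T_*=\Omega(L\Delta/\epsilon^2)$.

For the sample version, assume $\omega_l(r)>0$ and let $p=C_1^2a^2/\omega_l(r)^2$. If $SKp\le1/2$, then (14) gives

$$
T_*\ge c\,\frac{\Delta\,\omega_l(r)^2}{SKr\epsilon^3}.
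$$

Otherwise this quantity is $O(\Delta/(\epsilon r))$ and is covered by (15). Averaging the three lower bounds proves (a).

#### A.4.4 Part (b)

We place chains of many scales on disjoint sets of coordinates and add them. Let $\sigma=\sigma_g$ in the client version and $\sigma=\sigma_l$ in the sample version. A version with $\sigma=0$ is omitted. Set

$$
\Lambda=\big\lceil\tfrac12\log_2(LR/\epsilon)\big\rceil,\qquad a=\frac{2\epsilon}{\sqrt\Lambda}.
$$

For $0\le k<\Lambda$, chain $k$ has parameters

$$
r_k=2^{-k}R,\qquad N_k=\Big\lfloor\frac{\Delta}{12\Lambda ar_k}\Big\rfloor,\qquad p_k=\frac{4C_1^2a^2R}{\sigma^2r_k}.
$$

We have $\sqrt{R\epsilon/L}\le r_k\le R$. So, for small $\epsilon$ and all $k$,

$$
152a/r_k\le L,\qquad N_k\ge1,\qquad SKp_k\le1/4 .
$$

In the client version take $m\ge\max_k1/p_k$, and round each $p_k$ up to a multiple of $1/m$. This at most doubles it. The sum of the chains is $L$-smooth and has gap at most $\Delta$.

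Squared norms add over disjoint coordinates. By (13), the squared modulus at distance $s$ is at most

$$
\frac{\sigma^2}{4R}\sum_kr_k\min\Big\{1,\frac{s^2}{r_k^2}\Big\}\le\sigma^2\min\Big\{1,\frac sR\Big\}.
$$

Indeed, the terms with $r_k\le s$ and those with $r_k>s$ each form a geometric series with sum at most $2\min\{s,R\}$. The variance is at most $\sigma^2/2$. Thus Assumption 3.4 holds.

Let $K'=1$ in the client version and $K'=K$ in the sample version. The progress bound applies to each chain separately, with $\mu_k\le2SK'p_k$. For every $k$,

$$
\frac{N_k}{2\mu_k}\ge c'\frac{\Delta\sigma^2}{SK'R\Lambda a^3}=\frac{c'}8\cdot\frac{\Delta\sigma^2\sqrt\Lambda}{SK'R\,\epsilon^3},
$$

where $c'>0$ is absolute. If $T$ is at most this value, summing (14) over the chains gives $\mathbb E\|\nabla F(\hat x)\|^2\ge\Lambda a^2/2=2\epsilon^2$. Averaging the bounds from the two versions proves (b). ∎

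### A.5 Proof of Proposition 3.1

All gradients are bounded by $2$, so $\hat v_{i,\tau}\equiv4$ and $|g_a^t|\le1$. From (1), (2) and the original definition of $g_a^t$,

$$
z^{t+1}=z^t-\frac{\eta_g\eta_l}2\sum_{\tau=1}^K\mathbf m_{i,\tau}.
$$

Let $\mu=\frac12\eta_g\eta_l\sum_{\tau=1}^K(1-\beta_1^\tau)$. Every local iterate in round $t$ lies within $O(\mu)$ of $z^t$. Here and below, constants depend only on the fixed hyperparameters. Therefore

$$
z^{t+1}=z^t-\mu\big(\sin z^t+s_t+O(\mu)\big),
$$

where the $s_t$ are independent uniform signs and the error bound is deterministic.

Let $\psi(z)=\sin^2z=|F'(z)|^2$. Then $|\psi'|\le2\sqrt\psi$, $\psi''=2-4\psi$, and $\psi'''$ is bounded. Taylor's formula, with $\psi$ evaluated at $z^t$, gives

$$
\mathbb E_t\psi(z^{t+1})-\psi\ge-2\mu\psi-O(\mu^2)\sqrt\psi+\mu^2(1-2\psi)(1+\psi)-O(\mu^3).
$$

Since $2\mu^2\sqrt\psi\le\mu\psi+\mu^3$, the right side is at least $\mu^2-C'\mu\psi-C'\mu^3$ for $\mu\le1$ and some constant $C'$. Sum over $t$ and use $0\le\psi\le1$:

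$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\psi(z^t)\ge\frac\mu{C'}-\mu^2-\frac1{C'\mu T}.
$$

Let $T\to\infty$ and take $\mu\le1/(2C')$. Since $\mu$ is a fixed positive multiple of $\eta_l$, the proposition follows. ∎
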